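# A short proof of the error bounds for a nearest neighbor estimator of residual variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the error bounds of Liitiäinen, Corona and Lendasse for the product estimator of $E[(Y-E[Y\mid X])^2]$. It covers unbounded and non-identically distributed covariates, the explicit constants and the critical dimension four. It also closes a gap in the original derivation of the leading constant.

*AMS subject classification:* 62G05, 62G20

*Keywords:* Residual variance, nearest neighbors, quadratic forms, rate of convergence

## 1. Introduction

Let $(X_i,Y_i)_{i=1}^M$ be independent observations in $\mathbb R^d\times\mathbb R$ with a common regression function $m$, so that

$$Y_i=m(X_i)+r_i,\qquad E[r_i\mid X_i]=0.$$

If the residuals were observed, the residual variance $V_M=M^{-1}\sum_iE[r_i^2]$ could be estimated by $\bar V_M=M^{-1}\sum_ir_i^2$. The question is how closely $\bar V_M$ can be matched when $m$ is unknown.

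For $d=1$, quadratic forms in differences of the responses are a classical answer [1]. For $d>1$ the differences can be taken between nearest neighbors [2], and Evans and Jones [3,4] proposed multiplying the differences to two distinct neighbors. Liitiäinen, Corona and Lendasse [5] studied a version $\hat V_{M,k}$ with $2k$ neighbors. Their main result is a finite sample error bound [5, Theorem 2.4]. Together with its refinement [5, Theorem 2.7], it gives

$$\limsup_{M\to\infty}M\,E[(\hat V_{M,k}-\bar V_M)^2]\le g(k,d)\sigma^4 \tag{1}$$

for $d\le4$ under regularity conditions. Later work treats a different nearest neighbor statistic [6] and optimal rates for homoscedastic noise [7,8]. The only proof of the bounds for $\hat V_{M,k}$ known to us is the original one.

Here we keep the decomposition of the error and the two elementary geometric facts used in [5], all of which we prove again. The rest is simplified in three ways.

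* In dimension four, [5] derives the joint density of the neighbors, estimates the bias on a system of good events, and then bounds the variance by the Efron–Stein inequality. We replace all three steps by integrating over the position of one sample point.
* For unbounded covariates, [5] partitions the space into cubes and sums tail estimates over a lattice. We apply Hölder's inequality once.
* For the term linear in the noise, [5] proves a variance lemma for locally dependent sums. We write that term as a sum of conditionally independent variables.

One step, Lemma 3.2, is longer than its counterpart, because the count that gives the value of $g(k,d)$ in [5] fails for $k\ge2$ (Remark 3.3). No result of [5] is assumed.

## 2. The nearest neighbor estimator of residual variance

### 2.1. The setting

The standing assumptions are those of [5]. The pairs $(X_i,Y_i)$ are independent, $E[Y_i\mid X_i]=m(X_i)$, and almost surely

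$$|m(X_i)|\le K_Y,\qquad E[r_i^4\mid X_i]\le\sigma^4 .$$

There are no ties: $\|X_i-X_j\|\ne\|X_i-X_l\|$ almost surely for distinct $i,j,l$. In particular the sample points are distinct.

Fix $k\ge1$ and let $M>2k$. Let $N_i$ be the set of indices of the $2k$ nearest neighbors of $X_i$, and $\rho_i$ the distance from $X_i$ to the farthest of them. The neighbors of even rank and those of odd rank form the two *classes* of $N_i$, each of size $k$. Distinct indices $l,n$ are *adjacent* if $n\in N_l$ or $l\in N_n$.

We write $\mathcal B(x,h)$ for the open ball and $\|\xi\|_{L^2}=E[\xi^2]^{1/2}$. A *cone* is a set $\{x:e^Tx\ge\|x\|\cos30^\circ\}$ with $\|e\|=1$, and $L=L(d)$ is the least number of cones that cover $\mathbb R^d$. The constant in (1) is

$$g(k,d)=4k^{-3}+2k^{-2}+4Lk^{-2}+2Lk^{-1}.$$

### 2.2. The estimator as an inner product

Let $A_{ij}=1/k$ if $j$ is in the even class of $N_i$, and $A_{ij}=0$ otherwise. Define $B$ in the same way from the odd class. With $Y=(Y_i)_{i=1}^M$, the estimator of [5] is

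$$\hat V_{M,k}=\frac1M\langle (I-A)Y,(I-B)Y\rangle .$$

Put $\mu=(m(X_i))_{i=1}^M$ and

$$u=(I-A)\mu,\qquad v=(I-B)\mu,\qquad S=\frac{\langle u,v\rangle}M,\qquad \Omega=\frac{\|u\|^2+\|v\|^2}{2M}.$$

Thus $S$ is the value of the estimator on noiseless data, and $|S|\le\Omega\le4K_Y^2$.

### 2.3. Convergence results

We begin with consistency [5, Theorem 2.2], which is a by-product of the argument.

**Theorem 2.1.** *If the pairs $(X_i,Y_i)$ are identically distributed, then $E[(\hat V_{M,k}-V_M)^2]\to0$.*

Rates require a moment condition and a smoothness condition.

**(M)** $\sup_iE\|X_i\|^{\beta_2}\le c_1$ for some $\beta_2>2d$.

**(H)** $|m(x)-m(y)|\le c_2\|x-y\|^{\min\{\gamma,1\}}$ for all $x,y$, where $0<\gamma\le2$.

For $\gamma>1$, [5] also requires Hölder continuous partial derivatives, which we do not need. The main theorem is the following [5, Theorem 2.4].

**Theorem 2.2.** *Assume (M) and (H), let $2d<\beta\le\beta_2$, and put $\alpha=\min\{d-d^2/\beta,2\gamma,2\}$ and $\tilde\gamma=\min\{d-d^2/\beta,\gamma,1\}$. Then*

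$$\|\hat V_{M,k}-\bar V_M\|_{L^2}\le c_3^{1/2}M^{-1/2}+c_4^{1/2}M^{-1/2-\tilde\gamma/(2d)}+c_5M^{-\alpha/d}$$

*and $|E\hat V_{M,k}-V_M|\le c_5M^{-\alpha/d}$. Here $c_3=g(k,d)\sigma^4$, and $c_4,c_5$ depend only on $d,k,c_1,c_2,\beta_2,\sigma,K_Y,\gamma$.*

*If the covariates lie in $[-1/2,1/2]^d$ and $\gamma\le\min\{1,d/2\}$, one may take $\alpha=2\gamma$, $\tilde\gamma=\gamma$ and*

$$c_4=2^{4+\gamma+\gamma/d}d^\gamma k^{\gamma/d}K_Y\sigma^2c_2(4k^2L+2kL+2k+1),\qquad c_5=2^{2\gamma+2\gamma/d}d^\gamma k^{2\gamma/d}c_2^2 .$$

**Corollary 2.3.** *If $\alpha>d/2$ in Theorem 2.2, then (1) holds.*

**Remark 2.4.** The statement in [5] has $c_2^{2\gamma}$ in $c_5$, while its proof has $c_2^2$. The former is a misprint: for noiseless data, multiplying $m$ by $t$ multiplies the error by $t^2$. The inequality defining a cone is also printed in reverse there.

The last theorem reaches dimension four. It contains [5, Theorem 2.7], which assumes in addition that $\gamma>1$, that $d\le4$ and that the pairs are identically distributed.

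**Theorem 2.5.** *Let $d\ge3$, let the $X_i$ have a common density $p$ on $[-1/2,1/2]^d$, and assume (H) with $\gamma\ge1$. Then $E\hat V_{M,k}-V_M=o(M^{-2/d})$. If $d\le4$, then (1) holds.*

The theorems are deduced in the Appendix from the facts in the next section.

## 3. Three properties of nearest neighbors

### 3.1. How much can neighborhoods overlap?

We start with Stone's cone argument [9], also used in [5, Theorem 3.1].

**Lemma 3.1.** *Fix $j$ and a cone $C$. The indices $l$ with $j\in N_l$ and $X_l-X_j\in C$ are pairwise adjacent, and there are at most $2k$ of them. Hence $j$ lies in at most $2kL$ of the sets $N_l$.*

**Proof.** Take two such indices $l,n$ with $a=\|X_l-X_j\|>b=\|X_n-X_j\|$. The angle at $X_j$ is at most $60^\circ$, so $\|X_l-X_n\|^2\le a^2+b^2-ab<a^2$, and therefore $n\in N_l$. For the farthest $l$, the set $N_l$ thus contains $j$ and all the other indices. □

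Say that $l$ *splits* the pair $\{i,j\}$ if $i$ and $j$ lie in different classes of $N_l$. Consider vectors whose coordinates are indexed by unordered pairs of distinct indices. Let $P_l$ be the indicator of the $k^2$ pairs split by $l$, and $T_l$ the indicator of the $2k$ pairs $\{l,j\}$ with $j\in N_l$. With $q_l=P_l-kT_l$ and $r=(r_i)_{i=1}^M$, we have

$$(r_l-(Ar)_l)(r_l-(Br)_l)=r_l^2+k^{-2}\sum_{i<j}q_l(\{i,j\})\,r_ir_j. \tag{2}$$

The vectors $\sum_lP_l$ and $\sum_lT_l$ are nonnegative. Their entries are at most $2kL$ and $2$, and add up to $k^2M$ and $2kM$, respectively. Hence $\|\sum_lq_l\|^2\le(2L+4)k^3M$. This already suffices for all the theorems with $(2L+4)/k$ in place of $g(k,d)$, and so for the theorems as stated when $k\le L$. The next lemma serves only to reach the stated constant for larger $k$.

**Lemma 3.2.** $\|\sum_lq_l\|^2\le(2Lk^3+k^2)M$.

**Proof.** We fix $l$ and bound $\sum_n\langle q_l,q_n\rangle$. The term $n=l$ equals $k^2+2k^3$.

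Suppose that $n\in N_l$. A pair split by both $l$ and $n$ has one member in the class of $N_l$ containing $n$, for which there are at most $k$ choices. Its other member lies in the opposite class and in $N_n$, which leaves $\langle P_l,T_n\rangle\le k$ choices. So $\langle P_l,P_n\rangle\le k\langle P_l,T_n\rangle$, that is,

$$n\in N_l\ \Longrightarrow\ \langle P_l,q_n\rangle\le0. \tag{3}$$

It follows that every $n$ adjacent to $l$ satisfies

$$\langle q_l,q_n\rangle\le k^2\mathbf 1\{n\in N_l\}-k\langle P_l,T_n\rangle. \tag{4}$$

Indeed, if $l\in N_n$, then (3) with $l,n$ exchanged gives $\langle q_l,q_n\rangle\le-k\langle q_l,T_n\rangle$, which is (4). Otherwise $n\in N_l$ and $\langle T_l,T_n\rangle=0$. Then the left side of (4) is nonpositive by (3), and the right side is nonnegative.

For the remaining $n\ne l$ we have $\langle P_l,T_n\rangle=0$ and $\langle q_l,q_n\rangle=\langle P_l,P_n\rangle$. Let $\nu_{ij}$ be the number of these nonadjacent $n$ that split $\{i,j\}$. Let $s_{ij}=\mathbf 1\{j\in N_i\}+\mathbf 1\{i\in N_j\}$, which is the $\{i,j\}$ entry of $\sum_nT_n$. Summing over $n$ gives

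$$\sum_n\langle q_l,q_n\rangle\le k^2+4k^3+\sum_{\{i,j\}\text{ split by }l}(\nu_{ij}-ks_{ij}).$$

It remains to show that each of the $k^2$ summands is at most $2k(L-2)$.

If $d\ge2$, the unit sphere is connected, so two of the $L$ closed cones of a covering share a ray. Rotate the covering so that this ray contains $X_l-X_j$. By Lemma 3.1 these two cones contribute nothing to $\nu_{ij}$, and each of the others contributes at most $2k$.

If $d=1$, the cones are the two half-lines, and we need $\nu_{ij}\le ks_{ij}$. Suppose some $n$ is counted by $\nu_{ij}$. By Lemma 3.1, $\nu_{ij}\le2k$ and both $X_i$ and $X_j$ lie between $X_l$ and $X_n$, say in the order $X_l,X_i,X_j,X_n$. The closed interval with center $X_l$ and endpoint $X_j$ holds at most $2k+1$ sample points. It contains the one with center $X_i$ and endpoint $X_j$, so $j\in N_i$. Symmetrically $i\in N_j$, and $s_{ij}=2$. □

**Remark 3.3.** In [5, Eq. (29)] the absolute values of the entries of $\sum_lq_l$ are claimed to add up to at most $(k^2+2k)M$. This overlooks the factor $k$ in front of $T_l$. For a counterexample, take points on a line with very slowly increasing gaps, so that the neighbors of $i$ are $i-1,i+1,i-2,i+2,\dots$ in this order. Away from the ends, the entry at $\{i,i+t\}$ has absolute value $2k+1-t$ for $1\le t\le2k$. The total is therefore asymptotic to $(2k^2+k)M$.

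### 3.2. Moments of the neighbor distances

No point lies in more than $2k$ of the balls $\mathcal B(X_i,\rho_i/2)$, as observed in [5, Theorem 3.2]. To see this, take the largest of the balls containing the point, say the $i$th. The centers of all these balls lie in $\mathcal B(X_i,\rho_i)$, which holds exactly $2k$ sample points. Consequently, for every measurable $w\ge0$,

$$\sum_{i=1}^M\int_{\mathcal B(X_i,\rho_i/2)}w(x)\,dx\le2k\int w(x)\,dx. \tag{5}$$

Two choices of $w$ give all the moment bounds we need. For earlier bounds with unbounded covariates see [5,10,11]. The use of Hölder's inequality with a polynomial weight is familiar from quantization theory [12].

**Lemma 3.4.** *(i) If the covariates lie in $[-1/2,1/2]^d$ and $0<a\le d$, then*

$$\frac1M\sum_i\rho_i^a\le R^a,\qquad\text{where } R=2\sqrt d\,(2k/M)^{1/d}.$$

*(ii) Under (M) there is $c=c(d,k,c_1,\beta_2)$ such that, for $0<a\le d-d^2/\beta_2$,*

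$$\Big\|\frac1M\sum_i\min\{1,\rho_i\}^a\Big\|_{L^2}\le cM^{-a/d}.$$

**Proof.** By Jensen's inequality it suffices to treat the largest $a$ in each part, taking $c\ge1$.

(i) All the balls lie in $\mathcal B(0,\sqrt d)$. Take its indicator as $w$ in (5).

(ii) Put $\theta=1-d/\beta_2\in(1/2,1)$, $t_i=\min\{1,\rho_i\}$ and $W_i=2+\|X_i\|$. The function $w(x)=(1+\|x\|)^{-d/\theta}$ is integrable, and it is at least $W_i^{-d/\theta}$ on $\mathcal B(X_i,t_i/2)$. So (5) gives $\sum_it_i^dW_i^{-d/\theta}\le c'$ with $c'=c'(d,k,\beta_2)$. By Hölder's inequality,

$$\frac1M\sum_it_i^{d\theta}=\frac1M\sum_i\big(t_i^dW_i^{-d/\theta}\big)^\theta\big(W_i^{\beta_2}\big)^{1-\theta}\le\Big(\frac{c'}M\Big)^\theta\Big(\frac1M\sum_iW_i^{\beta_2}\Big)^{1-\theta}.$$

The square of the last factor is at most $M^{-1}\sum_iW_i^{\beta_2}$, whose expectation is bounded by (M). □

### 3.3. A symmetry of a single neighbor

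The direction from a point to one of its neighbors is nearly uniform, so the linear part of $m$ should average out. This idea underlies [5, Theorem 3.6] and the bias analysis of matching estimators [13,14]. We use it without computing any neighbor distribution, and apply it directly to $E[S^2]$, so that bias and variance are handled together.

Two classical facts are needed [15]. By Lebesgue's differentiation theorem, an integrable $p$ satisfies $\int_{\mathcal B(x,h)}|p(y)-p(x)|\,dy=o(h^d)$ as $h\to0$ for almost every $x$. By Rademacher's theorem, a Lipschitz function is differentiable almost everywhere. The second fact is unnecessary under the hypotheses of [5], where $m$ is differentiable.

**Lemma 3.5.** *Under the assumptions of Theorem 2.5, $\|S\|_{L^2}=o(M^{-2/d})$.*

**Proof.** Fix $\tau>0$, and put $h=\tau M^{-1/d}$ and $U_i=u_iv_i\mathbf 1\{\rho_i<h\}$. Since $|u_i|,|v_i|\le c_2\rho_i$, we have $|U_i|\le c_2^2h^2$. By Lemma 3.4(i),

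$$\Big|S-\frac1M\sum_iU_i\Big|\le\frac{c_2^2h^{2-d}}M\sum_i\rho_i^d\le2k(2\sqrt d)^dc_2^2\,\tau^{2-d}M^{-2/d}.$$

As $d\ge3$ and $\tau$ can be arbitrarily large, it suffices to prove $E[(M^{-1}\sum_iU_i)^2]=o(h^4)$ for fixed $\tau$. The diagonal terms contribute $O(h^4/M)$, and $P(\|X_1-X_2\|<2h)\to0$. By exchangeability we therefore only need

$$E[U_1G]=o(h^4),\qquad\text{where } G=U_2\mathbf 1\{\|X_1-X_2\|\ge2h\}. \tag{6}$$

Expand $u_1=\sum_jA_{1j}(m(X_1)-m(X_j))$. The index $2$ is not in $N_1$ when $\rho_1<h$ and $G\ne0$, and the indices $j\ge3$ contribute equally. Hence

$$E[U_1G\mid X_1]=(M-2)\,E[(m(X_1)-m(X_3))\Phi\mid X_1],\qquad\Phi=A_{13}\,v_1\mathbf 1\{\rho_1<h\}\,G. \tag{7}$$

Freeze $X_1=x$ and all other points except $X_3=y$. Then $|\Phi(y)|\le c_2^3h^3$, and $\Phi$ vanishes outside $\mathcal B(x,h)$. Inside this ball, *$\Phi$ depends only on $\|y-x\|$*, for three reasons:

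* The ranks of the neighbors of $X_1$, and $\rho_1$, depend only on distances from $x$.
* If $A_{13}\neq0$, the index $3$ has even rank, so $m(y)$ does not occur in $v_1$.
* $U_2$ is determined by the sample points in $\mathcal B(X_2,h)$, and this ball misses $\mathcal B(x,h)$ when $\|x-X_2\|\ge2h$.

Let $m$ be differentiable at $x$, and put $\ell(y)=\nabla m(x)^T(y-x)$. The reflection $y\mapsto2x-y$ shows that $\int\ell(y)\Phi(y)\,dy=0$. Subtracting $p(x)$ times this integral, we get

$$\Big|\int(m(y)-m(x))\Phi(y)p(y)\,dy\Big|\le c_2^3h^3\int_{\mathcal B(x,h)}\Big(c_2h\,|p(y)-p(x)|+p(x)\,|m(y)-m(x)-\ell(y)|\Big)dy.$$

The right side does not involve the other frozen points, and it is $o(h^{d+4})$ for almost every $x$. Since $Mh^d=\tau^d$, (7) gives $h^{-4}E[U_1G\mid X_1]\to0$ almost surely. These variables are bounded by $c_2^4$, so (6) follows by dominated convergence. □

## 4. Conclusion

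The two factors of the estimator use disjoint sets of neighbors, and the proof exploits this twice. It makes the noise error a quadratic form without diagonal terms. It also allows one neighbor to be reflected without changing the other factor.

The argument gives somewhat more than was stated in [5]. The constant $g(k,d)$ can be lowered to $2Lk^{-1}+k^{-2}$, the exponent $\tilde\gamma$ can be raised to $\alpha$ with a suitable $c_4$, and Lipschitz continuity is enough in dimension four.

## Appendix

### A.1. The basic inequality

**Lemma A.1.** *We have $E\hat V_{M,k}-V_M=ES$ and*

$$\|\hat V_{M,k}-\bar V_M\|_{L^2}\le\Big(\frac{(2Lk^{-1}+k^{-2})\sigma^4}M\Big)^{1/2}+\Big(\frac{8(2L+1)\sigma^2E\Omega}M\Big)^{1/2}+\|S\|_{L^2}. \tag{8}$$

**Proof.** Substituting $Y=\mu+r$ and using (2),

$$\hat V_{M,k}-\bar V_M=\frac1{Mk^2}\sum_{i<j}\Big(\sum_lq_l(\{i,j\})\Big)r_ir_j+\frac{\langle b,r\rangle}M+S,\qquad b=(I-A)^Tv+(I-B)^Tu.$$

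Given the covariates, the coefficients are fixed and the $r_i$ are independent and centered, with variances at most $\sigma^2$. So the first two terms have mean zero. The products $r_ir_j$, $i<j$, are conditionally orthogonal with second moments at most $\sigma^4$, and Lemma 3.2 gives the first term of (8).

The rows of $A$ sum to $1$, and by Lemma 3.1 its columns sum to at most $2L$. Jensen's inequality gives $\|Az\|^2\le\sum_{i,j}A_{ij}z_j^2\le2L\|z\|^2$, whence

$$\|(I-A)z\|^2\le2(2L+1)\|z\|^2. \tag{9}$$

The same holds for $B$, and transposition preserves the operator norm. Thus $\|b\|^2\le8(2L+1)M\Omega$. Since $E[\langle b,r\rangle^2]\le\sigma^2E\|b\|^2$, the triangle inequality gives (8). □

### A.2. Proof of Theorem 2.1

We have $E[(\bar V_M-V_M)^2]\le\sigma^4/M$ and $S^2\le4K_Y^2\Omega$. By (8) it is enough to show that $E\Omega\to0$.

As a function of $m$, the quantity $(E\Omega)^{1/2}$ is a seminorm. By (9) it is at most $(4L+2)^{1/2}\|m(X_1)\|_{L^2}$ for every $M$. By density we may therefore take $m$ bounded and Lipschitz, and then $E\Omega$ is at most a constant times $E[\min\{1,\rho_1\}^2]$. This tends to zero, because almost surely $X_1$ lies in the support of its law and so $\rho_1\to0$. □

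### A.3. Proof of Theorem 2.2 and Corollary 2.3

The first term of (8) is at most $(c_3/M)^{1/2}$. Since $|S|\le\Omega$, it remains to bound $\Omega$. We may assume $\gamma\le1$. Then $|u_i|,|v_i|\le\min\{2K_Y,c_2\rho_i^\gamma\}$, and since $\alpha\le2\gamma$,

$$\Omega\le\max\{2K_Y,c_2\}^2\,\frac1M\sum_i\min\{1,\rho_i\}^\alpha.$$

Lemma 3.4(ii) gives $E\Omega\le\|\Omega\|_{L^2}\le c_5M^{-\alpha/d}$. As $\tilde\gamma\le\alpha$, Lemma A.1 proves the first part with $c_4=8(2L+1)\sigma^2c_5$.

In the cube, Lemma 3.4(i) with $a=2\gamma$ gives $\Omega\le c_2^2R^{2\gamma}=c_5M^{-2\gamma/d}$ for the stated $c_5$. Also $\Omega\le2K_Y\Omega^{1/2}\le2K_Yc_2R^\gamma$, so

$$8(2L+1)\sigma^2\Omega\le2^{4+\gamma+\gamma/d}d^{\gamma/2}k^{\gamma/d}K_Y\sigma^2c_2(2L+1)M^{-\gamma/d}\le c_4M^{-\gamma/d}$$

for the stated $c_4$. Lemma A.1 now proves the second part.

If $\alpha>d/2$, the last two terms of the bound are $o(M^{-1/2})$, which is the corollary. □

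### A.4. Proof of Theorem 2.5

The bias equals $ES$, which is $o(M^{-2/d})$ by Lemma 3.5. Since $\Omega\le c_2^2R^2\to0$, the second term of (8) is $o(M^{-1/2})$. For $d\le4$ so is the third, again by Lemma 3.5. This proves (1). □
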